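\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Cluster Expansions under Weak External Field]{Sharp Thresholds for Cluster Expansions of the SK Model under Weak External Field}
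\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Sherrington--Kirkpatrick model at inverse temperature $\beta<1$, with i.i.d.\ symmetric disorder having $4+\eps$ moments, in an external field $h=\rho N^{-\alpha}$. Dey and Wu described its log-partition function by loop and path clusters for $\alpha\ge1/4$, and asked for an extension to $\alpha<1/4$. We determine how far such expansions can go. For each $k\ge1$, a sum over graphs with fewer than $2k$ odd-degree vertices, with coefficients depending arbitrarily on the absolute values of the couplings, can approximate the log-partition function up to $o(1)$ if and only if $\alpha>1/(4k)$. For $0<\alpha\le 1/(4k)$, the least mean square error is asymptotic to an explicit constant times $Nh^{4k}$. In particular, loops and paths suffice exactly when $\alpha>1/8$.

These bounds are attained by truncating an explicit sum over trees. The full tree expansion has error $o(1)$ for every $\alpha>0$, and a new Gaussian term appears at each of $\alpha=1/4,1/8,1/12,\dots$. For a fixed field, the same tree sum gives the centered log-partition function up to $o(\sqrt N)$.
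\end{abstract}

\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction and Main Results}\label{sec:intro}

The Sherrington--Kirkpatrick (SK) model is the basic mean-field model of a spin glass. At high temperature and zero external field, its log-partition function has a simple combinatorial description. Aizenman, Lebowitz and Ruelle~\cite{ALR} showed that, up to a vanishing error, it is a sum of contributions from the edges and the loops of the complete graph. In a fixed nonzero field the fluctuations are of order $\sqrt N$, and the limit theorems of~\cite{GT,CDP} rest on interpolation instead of graph counting.

Dey and Wu~\cite{DW} studied the intermediate fields $h=\rho N^{-\alpha}$. They found a transition at $\alpha=1/4$, where paths begin to contribute alongside the loops. Their expansion truncates the partition function in $L^2$, which is no longer possible when $\alpha<1/4$. They single out the extension to this super-critical regime as their main open question~\cite[Section 8.1]{DW}.

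In this paper we give such an extension for every $\alpha>0$, up to the critical temperature, and prove matching lower bounds. The additional clusters are trees. Those with $2k$ odd-degree vertices become visible at $\alpha=1/(4k)$, and no reweighting of graphs with fewer odd-degree vertices can replace them. Thus the transition of Dey and Wu is the first of an infinite sequence, and their description by loops and paths remains valid until the second one.

\subsection{Definitions}
For $\sigma\in\{-1,1\}^N$ and $h\ge0$, let
\[
H_N(\sigma)=\sum_{i<j}K_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i,\qquad K_{ij}=K_{ji}=\frac{\beta J_{ij}}{\sqrt N},\qquad Z_N(h)=\sum_\sigma e^{H_N(\sigma)}.
\]
We write $\la\cdot\ra$ for the Gibbs average, $m_i=\la\sigma_i\ra$, and $[N]=\{1,\dots,N\}$. The first assumption below is in force throughout. The second is used only where stated.

\begin{ass}\label{ass:J}
The number $\beta\in(0,1)$ is fixed. The $J_{ij}$, $i<j$, are i.i.d.\ copies of a symmetric variable $J$ with $\E J^2=1$ and $\E|J|^{4+\eps}<\infty$ for some $\eps>0$.
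\end{ass}

\begin{ass}\label{ass:h}
The field is $h=\rho N^{-\alpha}$ with fixed $\rho,\alpha>0$.
\end{ass}

\subsubsection{Cluster expansions}
For a set $\Gamma$ of edges of the complete graph on $[N]$, let $|\Gamma|$ be its size and $\partial\Gamma$ its set of odd-degree vertices. Put $\omega_e=\tanh K_e$, $\omega(\Gamma)=\prod_{e\in\Gamma}\omega_e$ and $\hat h=\tanh h$. The expansions in~\cite{ALR,DW} start from
\[
Z_N(h)=(2\cosh h)^N\prod_e\cosh K_e\cdot\sum_\Gamma\hat h^{|\partial\Gamma|}\omega(\Gamma).
\]
This suggests grading expansions of $\log Z_N(h)$ by the number of odd-degree vertices. For $k\ge1$, let $\cC_k$ be the vector space of all random variables
\begin{equation}\label{eq:class}
Y=\sum_{\Gamma:\,|\partial\Gamma|<2k}g_\Gamma\,\omega(\Gamma),
\end{equation}
where the $g_\Gamma$ are arbitrary measurable functions of $(|J_e|)_e$. The graphs may be empty, disconnected or of any size.

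There is an equivalent description. For $\tau\in\{-1,1\}^N$ let $J^\tau_{ij}=\tau_i\tau_jJ_{ij}$. This gauge transformation multiplies $\omega(\Gamma)$ by $\prod_{v\in\partial\Gamma}\tau_v$. Expanding a function $Y$ of the couplings in their signs, we see that $Y\in\cC_k$ exactly when $\tau\mapsto Y(J^\tau)$ is always a polynomial of degree less than $2k$. Hence $\log Z_N(0)\in\cC_1$. More generally, the Taylor polynomial of $\log Z_N(h)$ at $h=0$ of degree $2k-1$ lies in $\cC_k$. The edge, loop and path terms of~\cite{DW}, namely $\log\cosh K_e$, $\log(1+\omega(\gamma))$ and $\log(1+\hat h^2\omega(P))$, all lie in $\cC_2$.

\subsubsection{Tree clusters}
Let $z\sim\N(0,1)$ and $\phi=\log\cosh$. Since $|(\tanh^2)''|\le2$, the map $\psi(x)=\E\tanh^2(h+\beta\sqrt x\,z)$ is $\beta^2$-Lipschitz. It has a unique fixed point $q$, and $q\le h^2/(1-\beta^2)$. Define
\[
\RS(h)=\log2+\E\phi(h+\beta\sqrt q\,z)+\frac{\beta^2}4(1-q)^2,\qquad
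\kappa_d=\E\phi^{(d)}(h+\beta\sqrt q\,z).
\]
For a tree $T$ in the complete graph, with at least one edge, let $\kappa(T)=\prod_{v\in T}\kappa_{\deg v}$. The tree sums are
\[
\cT_k=\sum_{T:\,|\partial T|=2k}\kappa(T)\,\omega(T),\qquad \cT=\sum_{k\ge1}\cT_k .
\]
In particular, $\cT_1$ is a sum over paths.

\subsection{Related Results}
The closest earlier work is~\cite{DW}. Besides the cluster expansion for $\alpha\ge1/4$, it proves a central limit theorem for $\alpha<1/4$ by interpolation, for Gaussian disorder and sufficiently small $\beta$. Wu~\cite{Wu} recently refined the expansion for approximate counting; for the SK model that work again takes $h^4=O(N^{-1})$. A survey of free energy fluctuations is given in~\cite{CL}. We are not aware of an earlier cluster expansion of $\log Z_N(h)$ with vanishing error for any $\alpha\in(0,1/4)$, or of lower bounds for such expansions.

Several of our tools are known. Adhikari, Brennecke, von Soosten and Yau~\cite{ABSY} bounded two-point functions in $L^{2+\eps}$ by successively pinning spins, and deduced the cavity equations, for Gaussian disorder and $\beta^2<\log2$. Pinning is combined with the Poincar\'e inequality in one row of Gaussian couplings in~\cite[Proposition 5]{OneD}. Our Lemmas~\ref{lem:infl} and~\ref{lem:cav} are versions of these arguments for symmetric disorder. Section~\ref{sec:overlap} uses Talagrand's cavity interpolation~\cite{Tal}. Sums over paths describe two-point functions in~\cite{BSXY,BSV}, and sums over trees describe message passing algorithms in~\cite{BLM,JP}. The weights $\kappa_d$ resemble the renormalized vertices of the linked cluster expansion~\cite{Wor}.

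\subsection{Main Results}
A heuristic count locates the thresholds. A tree shape with $n$ edges has about $N^{n+1}$ copies, each of variance about $N^{-n}$. The weight $\kappa_d$ has order $h$ for odd $d$ and order one for even $d$. So $\cT_k$ should have variance of order $Nh^{4k}$. Our first theorem says that the trees account for all the randomness added by the field.

\begin{thm}[Tree expansion]\label{thm:exp}
Under Assumptions~\ref{ass:J} and~\ref{ass:h},
\[
\log Z_N(h)=\log Z_N(0)+N\bigl(\RS(h)-\RS(0)\bigr)+\cT+\mathcal R_N,
\]
where $\E\mathcal R_N^2\le C(h^2+N^{-1})^\delta$. Here $\delta>0$ depends only on $\beta$ and the law of $J$, and $C$ does not depend on $N$.
\end{thm}

Next we give the constants. A \emph{profile} is a sequence $\bn=(n_d)_{d\ge1,\,d\ne2}$ of nonnegative integers with $n_1=2+\sum_{d\ge3}(d-2)n_d$. It records how many vertices of each degree other than two a tree has. Write $|\bn|=\sum_dn_d$ and $\ell_d=\phi^{(2\lceil d/2\rceil)}(0)$, so that $(\ell_d)_{d\ge1}=(1,1,-2,-2,16,16,\dots)$. Let
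\begin{equation}\label{eq:V}
\cV_k=\sum_{\bn:\ n_1+n_3+n_5+\dots=2k}(|\bn|-2)!\,\Bigl(\frac{\beta^2}{1-\beta^2}\Bigr)^{|\bn|-1}\prod_{d\ne2}\frac1{n_d!}\Bigl(\frac{\ell_d^2}{(d-1)!}\Bigr)^{n_d}.
\end{equation}
This is a finite, nonempty sum of positive terms. For example,
\[
\cV_1=\frac{\beta^2}{2(1-\beta^2)},\qquad \cV_2=\frac{\beta^6(4-3\beta^2)}{6(1-\beta^2)^4}.
\]
The truncated expansion is
\[
\cA_k=\log Z_N(0)+N\bigl(\RS(h)-\RS(0)\bigr)+\sum_{j<k}\cT_j\ \in\cC_k .
\]

\begin{thm}[Transition at $\alpha=1/(4k)$]\label{thm:trans}
Suppose Assumptions~\ref{ass:J} and~\ref{ass:h} hold, and fix $k\ge1$. As $N\to\infty$:
\begin{enumerate}[\upshape(a)]
\item If $\alpha>1/(4k)$, then $\log Z_N(h)-\cA_k\to0$ in $L^2$.
\item If $\alpha=1/(4k)$, then $\log Z_N(h)-\cA_k\Longrightarrow\N(0,\rho^{4k}\cV_k)$.
\item If $\alpha<1/(4k)$, then $(Nh^{4k})^{-1/2}(\log Z_N(h)-\cA_k)\Longrightarrow\N(0,\cV_k)$.
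\end{enumerate}
\end{thm}

No other choice of coefficients in~\eqref{eq:class} improves on $\cA_k$.

\begin{thm}[Lower bound]\label{thm:lower}
Suppose Assumptions~\ref{ass:J} and~\ref{ass:h} hold, $k\ge1$ and $\alpha\le1/(4k)$. Then
\[
\inf_{Y\in\cC_k}\E\bigl(\log Z_N(h)-Y\bigr)^2=(1+o(1))\,\cV_kNh^{4k},
\]
and
\[
\liminf_{N\to\infty}\ \inf_{Y\in\cC_k}\pr\Bigl(|\log Z_N(h)-Y|\ge\tfrac15\sqrt{\cV_kNh^{4k}}\Bigr)\ge9^{-2k-2}.
\]
\end{thm}

The case $k=2$ gives the exact range of the loop and path description. In the next statement the edge and loop terms are contained in $\log Z_N(0)$.

\begin{cor}[Loops and paths]\label{cor:paths}
Under Assumptions~\ref{ass:J} and~\ref{ass:h}, there are constants $c_N$ with
\[
\log Z_N(h)-\log Z_N(0)-\hat h^2\sum_{P\text{ path}}\omega(P)-c_N\to0\quad\text{in probability}
\]
if and only if $\alpha>1/8$.
\end{cor}

Finally, the tree sum still gives the leading fluctuation when $\alpha=0$.

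\begin{thm}[Fixed field]\label{thm:fixed}
Suppose Assumption~\ref{ass:J} holds and $h>0$ is fixed. Then $\var(\log Z_N(h)-\cT)=o(N)$. Moreover, for every $k\ge1$,
\[
\liminf_{N\to\infty}\frac1N\inf_{Y\in\cC_k}\E\bigl(\log Z_N(h)-Y\bigr)^2>0 .
\]
\end{thm}

\begin{rem}[Range of temperatures]\label{rem:clt}
The variable $\log Z_N(0)-N\RS(0)$ is tight; see Section~\ref{sec:lower}. So Theorem~\ref{thm:trans}(c) with $k=1$ gives the super-critical central limit theorem of~\cite{DW} for all $\beta<1$ and all disorder laws in Assumption~\ref{ass:J}.
\end{rem}

\subsection{A word on the proof}
We never truncate $Z_N(h)$. Instead we compare the response of $\log Z_N(h)-\log Z_N(0)$ to one coupling $K_{ij}$ with that of $\cT$, and apply the Efron--Stein inequality. The first response is essentially $m_im_j$. The second is a sum $M_{\{i,j\}}$ over forests rooted at $i$ and $j$. We must show that they agree up to $o(N^{-1/2})$ in $L^2$.

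To do so, we compare $\prod_{i\in S}m_i$ with the forest sum $M_S$ for all bounded sets $S$ at once. Deleting a root gives an exact linear recursion for $M_S$. The cavity equation shows that products of magnetizations satisfy the same recursion approximately, and the recursion is stable because $\beta<1$. For the lower bound, we use that $\cT_k(J^\tau)$ is homogeneous of degree $2k$ in $\tau$, so a polynomial of lower degree cannot cancel it.

\subsection{Organization of the Paper}
Section~\ref{sec:trees} analyzes the tree sums. Sections~\ref{sec:infl} and~\ref{sec:overlap} contain the estimates on the Gibbs measure. Theorem~\ref{thm:exp} is proved in Section~\ref{sec:exp}, Theorems~\ref{thm:trans} and~\ref{thm:lower} in Section~\ref{sec:lower}, and Theorem~\ref{thm:fixed} in Section~\ref{sec:fixed}. Section~\ref{sec:open} lists some questions.

We write $\|\cdot\|_r$ for the $L^r$ norm over the disorder, and
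\[
\eta=\min\{1,h^2+N^{-1}\},\qquad a=\E\omega_e^2 .
\]
Constants $C$ may depend on $\beta$, the law of $J$ and fixed integer parameters, but not on $N$ or $h$. Note that $q\le C\eta$ and $\beta^2-C/N\le Na\le\beta^2$.

Two standard facts are used repeatedly. The \emph{Efron--Stein inequality} states that $\var F\le\sum_u\E(F-F_u)^2$, when $F$ is a function of independent variables and $F_u$ does not depend on the $u$-th one. \emph{Lindeberg replacement} refers to the following consequence of Taylor's formula. If the fourth derivative of $F$ in each variable is bounded by $C$, then replacing independent symmetric inputs $x_u$ by centered Gaussians of the same variances changes $\E F$ by $O(\sum_u\E x_u^4)$.

\section{Analysis of the Tree Clusters}\label{sec:trees}

By symmetry, the variables $\omega(\Gamma)$ are orthogonal, with $\E\omega(\Gamma)^2=a^{|\Gamma|}$. All derivatives of $\phi$ of positive order are bounded. Parseval's identity for Hermite polynomials gives, for $r\ge1$,
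\begin{equation}\label{eq:pars}
b_r:=\E\phi^{(r)}(h+\beta\sqrt q\,z)^2=\sum_{d\ge0}\kappa_{r+d}^2\frac{(\beta^2q)^d}{d!}.
\end{equation}
Here $b_1=q$, $b_2\le1$ and $b_r\le C$. For odd $d$ the function $\phi^{(d)}$ is odd, so for every $x$,
\begin{equation}\label{eq:odd}
\E\phi^{(d)}(h+xz)=\int_0^h\E\phi^{(d+1)}(t+xz)\,dt=O(h).
\end{equation}
Thus, as $h\downarrow0$, we have $\kappa_d/h\to\ell_d$ for odd $d$ and $\kappa_d\to\ell_d$ for even $d$. Also $0\le\kappa_1\le h$ and $\kappa_2=1-q$.

\subsection{Rooted Forests}
A forest rooted at $S\subseteq[N]$ is an acyclic graph whose vertex set contains $S$ and each of whose components contains exactly one vertex of $S$. Roots may be isolated. Let $\mathrm{ch}(v)$ be the number of children of $v$, and put
\[
M_S=\sum_{F\text{ rooted at }S}\omega(F)\prod_{v\in F}\kappa_{1+\mathrm{ch}(v)},\qquad M_\emptyset=1.
\]
For $i\notin S$, let $M_S^{(i)}$ be the same sum over forests avoiding $i$. Write $\omega_{iD}=\prod_{u\in D}\omega_{iu}$. If $i\in S$, then summing over the set $D$ of children of $i$ gives
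\begin{equation}\label{eq:Mrec}
M_S=\sum_{D\subseteq[N]\setminus S}\kappa_{1+|D|}\,\omega_{iD}\,M^{(i)}_{(S\setminus i)\cup D}.
\end{equation}

\begin{lem}\label{lem:forest}
We have $\|M_S\|_2^2\le q^{|S|}$. The same bound holds if the forests are confined to any vertex set containing $S$.
\end{lem}

\begin{proof}
Induct on the number of available vertices. The terms in~\eqref{eq:Mrec} are orthogonal and $\binom Nda^d\le\beta^{2d}/d!$. So~\eqref{eq:pars} gives $\|M_S\|_2^2\le q^{|S|-1}b_1=q^{|S|}$.
\end{proof}

\subsection{Variances and Gaussian Limits}

\begin{prop}\label{prop:trees}
Let $h=h_N>0$ tend to zero, and fix $k\ge1$.
\begin{enumerate}[\upshape(a)]
\item $\E\cT_k^2=(1+o(1))\cV_kNh^{4k}$.
\item $\sum_{j\ge k}\E\cT_j^2\le CNh^{4k}$ for large $N$.
\item The variables $\cT_j/\sqrt{Nh^{4j}}$, $j\le k$, converge jointly to independent $\N(0,\cV_j)$ variables.
\end{enumerate}
\end{prop}

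\begin{proof}
By Cayley's formula with prescribed degrees, the number of trees with profile $\bn$ and $j$ vertices of degree two is
\[
(N)_{|\bn|+j}\,\frac{(|\bn|+j-2)!}{j!}\prod_{d\ne2}\frac1{n_d!\,((d-1)!)^{n_d}},
\]
where $(N)_n$ is the falling factorial. We have $(N)_na^{n-1}\le N\beta^{2(n-1)}$, with asymptotic equality for fixed $n$. Summing over $j$, for weights $x_d\ge0$ with $x_2\le1$ we get
\begin{equation}\label{eq:count}
\sum_{T\text{ of profile }\bn}a^{|T|}\prod_{v\in T}x_{\deg v}
\le N(|\bn|-2)!\Bigl(\frac{\beta^2}{1-\beta^2}\Bigr)^{|\bn|-1}\prod_{d\ne2}\frac1{n_d!}\Bigl(\frac{x_d}{(d-1)!}\Bigr)^{n_d}.
\end{equation}
Only finitely many profiles have a given number of leaves. Taking $x_d=\kappa_d^2$ and using dominated convergence in $j$ proves (a).

For (b), first consider trees with at least $2k$ odd-degree vertices and fewer than $2k$ leaves. They have finitely many profiles, and contribute $O(Nh^{4k})$ by~\eqref{eq:odd} and~\eqref{eq:count}. Every remaining tree contains a subtree $T_0$ with exactly $2k$ leaves. A tree $T\supseteq T_0$ is specified by disjoint sets $D_v$ of new neighbors of the vertices $v\in T_0$, and a forest rooted at $\bigcup_vD_v$ avoiding $T_0$. By Lemma~\ref{lem:forest} and~\eqref{eq:pars},
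\[
\sum_{T\supseteq T_0}\kappa(T)^2a^{|T|}\le a^{|T_0|}\prod_{v\in T_0}b_{\deg_{T_0}v}.
\]
Summing over $T_0$ by~\eqref{eq:count} with $x_d=b_d$ gives $O(Nq^{2k})$. This proves (b).

Part (c) is the usual moment argument for signed subgraph counts, as in~\cite{Jan}. By the domination in (a), we may restrict to trees of bounded size. It then suffices to show that the orthogonal variables $N^{-1/2}\sum_{T\cong t}\omega(T)$, for finitely many shapes $t$, have a jointly Gaussian limit. Replace $\omega_e$ by $K_e\mathbf 1\{|J_e|\le A\}$. By orthogonality, the $L^2$ error tends to zero when $N\to\infty$ and then $A\to\infty$.

Now expand a mixed moment as a sum over tuples of trees. Only tuples covering each edge an even number of times contribute. Suppose a connected component of the union is formed by $n$ of the trees, with $b$ edges counted with multiplicity. Then $n\ge2$ and the component has at most $b/2+1$ vertices. The sum over its labelings is $O(N^{b/2+1}N^{-b/2}N^{-n/2})=O(N^{1-n/2})$. Hence only partitions into pairs of identical trees survive, which is Wick's formula.
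\end{proof}

\section{Influence Estimates}\label{sec:infl}

The results of this section hold for all $h\ge0$. Fix $p\in(2,8/3]$ so close to $2$ that
\[
2p\le4+\eps,\qquad \vartheta:=(p-1)\beta^2\|J\|_p^2<1,
\]
and put $\delta=1-2/p\le1/4$. Then $\|K_e^2\|_p\le C/N$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|XY\|_2\le\|X\|_p\|Y\|_2^\delta\qquad\text{whenever }|Y|\le1.
\end{equation}

\subsection{An Inequality for Random Signs}
Let $X_1,\dots,X_n$ be independent symmetric variables, independent of any other randomness present, and let $r\ge2$. Suppose that $U$ is even and $U'$ is odd in some $X_u$. Then
\begin{equation}\label{eq:smooth}
\|U+U'\|_r^2\le\|U\|_r^2+(r-1)\|U'\|_r^2 .
\end{equation}
This follows from the two-point inequality $(\frac12|x+y|^r+\frac12|x-y|^r)^{2/r}\le x^2+(r-1)y^2$ (see~\cite[Chapter 9]{OD}) and the triangle inequality in $L^{r/2}$.

\begin{lem}\label{lem:sign}
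For $F\in L^r$, let $D_uF$ be its odd part in $X_u$, and let $F^-$ be obtained by reversing the signs of all the $X_u$. Then
\[
\bigl\|\tfrac12(F-F^-)\bigr\|_r^2\le(r-1)\sum_u\|D_uF\|_r^2 .
\]
\end{lem}

\begin{proof}
Let $F_u$ be the average of $F$ over the signs of $X_{u+1},\dots,X_n$. Then $F_{u-1}-F_0$ is even in $X_u$, while $F_u-F_{u-1}=D_uF_u$ is odd and has norm at most $\|D_uF\|_r$. Iterating~\eqref{eq:smooth} bounds $\|F-F_0\|_r^2$ by the right side. Finally, $F^--F_0$ has the same law as $F-F_0$.
\end{proof}

\subsection{Pinning}
A \emph{subsystem} is the Ising model on a set $\Lambda\subseteq[N]$ with couplings $(K_{uv})_{u,v\in\Lambda}$ and fields $(h_u)_{u\in\Lambda}$. The fields may be random, but must be independent of each other and of these couplings. For a deterministic function $f$ of the spins, define the influence
\[
I(u,f)=\tfrac12\bigl(\la f\mid\sigma_u=1\ra-\la f\mid\sigma_u=-1\ra\bigr).
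\]
It does not depend on $h_u$, and $\la\sigma_uf\ra-\la\sigma_u\ra\la f\ra=(1-\la\sigma_u\ra^2)I(u,f)$.

Suppose $\la\sigma_u\ra=\mu$, and add $x$ to $h_u$. With $t=\tanh x$, the magnetization at $u$ becomes $(\mu+t)/(1+\mu t)$. So $\la f\ra$ changes by
\begin{equation}\label{eq:shift}
\lambda\,(t-t^2\mu)\,I(u,f),\qquad \lambda=\frac{1-\mu^2}{1-t^2\mu^2}\in[1-\mu^2,1].
\end{equation}
The part of this change that is odd in $x$ is $\lambda tI(u,f)$.

Conditioning on $\sigma_v=\pm1$ gives another subsystem, on $\Lambda\setminus v$, with fields $h_u\pm K_{vu}$. Write $I^{[v]}$ for influences when $\sigma_v=1$. Suppose $f$ does not involve $\sigma_v$, and view $F=\la f\mid\sigma_v=1\ra$ as a function of the variables $X_u=K_{vu}$. Then
\begin{equation}\label{eq:pin}
I(v,f)=\tfrac12(F-F^-),\qquad D_uF=\lambda_u\,\omega_{vu}\,I^{[v]}(u,f),\qquad 1-\mu_u^2\le\lambda_u\le1 .
\end{equation}
Here $\mu_u$ is the magnetization at $u$ in the pinned system with $K_{vu}$ set to zero. Both $\mu_u$ and $I^{[v]}(u,f)$ are independent of $K_{vu}$. Lemma~\ref{lem:sign} yields
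\begin{equation}\label{eq:Irec}
\|I(v,f)\|_r^2\le\frac{(r-1)\beta^2\|J\|_r^2}N\sum_{u\in\Lambda\setminus v}\|I^{[v]}(u,f)\|_r^2,\qquad r\in\{2,p\}.
\end{equation}

\begin{lem}\label{lem:infl}
In every subsystem, $\|I(v,\sigma_j)\|_p\le CN^{-1/2}$ for $v\ne j$.
\end{lem}

\begin{proof}
Let $x\le1$ be the supremum of $\|I(v,\sigma_j)\|_p^2$ over all subsystems and $v\ne j$. Since $I(j,\sigma_j)=1$, inequality~\eqref{eq:Irec} gives $x\le\vartheta/N+\vartheta x$.
\end{proof}

Write $\sigma_S=\prod_{u\in S}\sigma_u$ and $m_S=\prod_{u\in S}m_u$.

\begin{lem}\label{lem:multi}
Let $t\ge1/N$. In every subsystem with $\max_u\E h_u^2\le t$, we have $\E\la\sigma_S\ra^2\le C_s\,t^{\lceil s/2\rceil}$ for $|S|=s$.
\end{lem}

\begin{proof}
Over all such subsystems and sets $S$, let $B_s(t)$ be the supremum of $\E\la\sigma_S\ra^2$. Let $A_s(t)$ be the supremum of $\E I(v,\sigma_S)^2$ with $v\notin S$. We induct on $s$, starting from $B_0=1$. Conditioning on a spin $w\in S$ gives
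\begin{equation}\label{eq:inS}
B_s(t)\le2B_{s-1}(t+1/N),\qquad \E I(w,\sigma_S)^2\le B_{s-1}(t+1/N).
\end{equation}
The first inequality settles the step for even $s$.

Let $s$ be odd. By~\eqref{eq:Irec} and~\eqref{eq:inS}, $A_s(t)\le\beta^2A_s(t+1/N)+sN^{-1}B_{s-1}(t+2/N)$. Since $A_s\le1$, iteration gives
\[
A_s(t)\le\frac sN\sum_{r\ge0}\beta^{2r}B_{s-1}\bigl((r+3)t\bigr)\le\frac CN\,t^{(s-1)/2}.
\]
By the gauge transformation, multiplying the fields by independent uniform signs does not change the law of $\la\sigma_S\ra^2$. So we may assume that the fields are symmetric. Reversing all of them reverses $\la\sigma_S\ra$. Lemma~\ref{lem:sign} with $X_u=h_u$, together with~\eqref{eq:shift}, now gives
\[
\E\la\sigma_S\ra^2\le t\sum_u\E I(u,\sigma_S)^2\le t\bigl(sB_{s-1}(2t)+NA_s(t)\bigr)\le Ct^{(s+1)/2}.\qedhere
\]
\end{proof}

Let $R=N^{-1}\sum_u\sigma_u^1\sigma_u^2$ be the overlap of two replicas. In the expansion of $R^{2n}$, at most $CN^{n+s}$ index tuples have exactly $2s$ indices of odd multiplicity. Hence $\E\la R^{2n}\ra\le C\sum_{s\le n}N^{s-n}\eta^s$. Also $\la R\ra=N^{-1}\sum_um_u^2$, so exchangeability gives $\E m_S^2\le C\,\E\la R\ra^{|S|}$. We conclude that
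\begin{equation}\label{eq:apriori}
\E m_u^2\le C\eta,\qquad \E\la R^{2n}\ra\le C\eta^n,\qquad \E m_S^2\le C\eta^{|S|/2}.
\end{equation}
The same bounds hold after deleting one vertex.

The next lemma says that a weak field hardly changes the influences. The subscript indicates the external field of the SK model.

\begin{lem}\label{lem:compare}
For $i\ne j$, we have $\|I_h(i,\sigma_j)-I_0(i,\sigma_j)\|_2\le CN^{-1/2}\eta^{\delta/2}$.
\end{lem}

\begin{proof}
Let $x_r$ be the same norm when $r$ other spins are pinned to $1$ in both systems, with $x_r=0$ for $r>N-2$. Apply~\eqref{eq:pin} with $v=i$ to both systems and subtract. The difference of the two terms $D_uF$ is at most
\[
|\omega_{iu}|\Bigl(|I_h^{[i]}-I_0^{[i]}|+\mu_{u,h}^2|I_h^{[i]}|+\mu_{u,0}^2|I_0^{[i]}|\Bigr)
\]
in absolute value, where the influences are evaluated at $(u,\sigma_j)$. The bracket is independent of $K_{iu}$. By Lemma~\ref{lem:multi}, both magnetizations have second moment at most $C(r+1)\eta$.

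Put $\xi_r=((r+1)\eta)^{\delta/2}$. By~\eqref{eq:holder} and Lemma~\ref{lem:infl}, the bracket has $L^2$ norm at most $x_{r+1}+CN^{-1/2}\xi_r$ for $u\ne j$, and at most $C\xi_r$ for $u=j$. Lemma~\ref{lem:sign} gives $x_r\le\beta x_{r+1}+CN^{-1/2}\xi_r$. Therefore $x_0\le CN^{-1/2}\sum_r\beta^r\xi_r$, as required.
\end{proof}

\subsection{The Cavity Equation}
A superscript $(i)$ refers to the model with vertex $i$ deleted and all other couplings unchanged.

\begin{lem}\label{lem:cav}
For $j\ne i$,
\[
\|m_j-m_j^{(i)}\|_p\le CN^{-1/2},\qquad
\Bigl\|m_i-\tanh\Bigl(h+\sum_{u\ne i}\omega_{iu}m_u^{(i)}\Bigr)\Bigr\|_p\le CN^{-1/2}.
\]
\end{lem}

\begin{proof}
For $B\subseteq[N]\setminus i$, let $m_j^B$ be the magnetization after deleting $i$ and adding $K_{iu}$ to the field at each $u\in B$. Add these fields one at a time. By~\eqref{eq:shift},
\[
m_j^B-m_j^{(i)}=\sum_{u\in B}\lambda_u\omega_{iu}I_u-\sum_{u\in B}\lambda_u\omega_{iu}^2\mu_uI_u ,
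\]
where $I_u=I(u,\sigma_j)$ and $\mu_u$ are computed just before step $u$. Each term in the first sum is odd in $K_{iu}$, and the earlier terms do not depend on $K_{iu}$. By~\eqref{eq:smooth} and Lemma~\ref{lem:infl}, this sum has squared $L^p$ norm at most $CN^{-1}\sum_u\|I_u\|_p^2\le C/N$. The second sum has $L^p$ norm at most $CN^{-1}\sum_u\|I_u\|_p\le CN^{-1/2}$. Thus
\begin{equation}\label{eq:mB}
\|m_j^B-m_j^{(i)}\|_p\le CN^{-1/2}.
\end{equation}
The same holds with the fields $-K_{iu}$. Since $m_j$ lies between the two values $\la\sigma_j\mid\sigma_i=\pm1\ra$, the first claim follows.

For the second, put $X=\sum_u\omega_{iu}m_u^{(i)}$ and $F=\log\la\exp\sum_uK_{iu}\sigma_u\ra^{(i)}-X$, viewed as functions of $(K_{iu})_u$. Summing over $\sigma_i$ gives $m_i=\tanh(h+X+\frac12(F-F^-))$. With $B=[N]\setminus\{i,u\}$,
\[
D_uF=\artanh(\omega_{iu}m_u^B)-\omega_{iu}m_u^{(i)}.
\]
For $|\mu|\le1$ we have $|\artanh(\omega_e\mu)-\omega_e\mu|\le|K_e|-|\omega_e|\le K_e^2/2$. Since $m_u^B-m_u^{(i)}$ is independent of $K_{iu}$, inequality~\eqref{eq:mB} gives $\|D_uF\|_p\le C/N$. Lemma~\ref{lem:sign} completes the proof.
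\end{proof}

\section{Control of the Overlap}\label{sec:overlap}

For replicas $\sigma^1,\sigma^2,\dots$, put
\[
Q_{ll'}=\frac1N\sum_{u<N}\sigma_u^l\sigma_u^{l'}-q,\qquad W_r=\E\la|Q_{12}|^r\ra^{(N)}.
\]
By~\eqref{eq:apriori}, $W_r\le C\eta^{r/2}$. Splitting according to whether $|Q_{12}|\le\eta^{1/4}$ gives, for every integer $L\ge1$,
\begin{equation}\label{eq:W3}
W_3\le\eta^{1/4}W_2+\eta^{-L}W_{4L}\le\eta^{1/4}W_2+C\eta^L .
\end{equation}

\begin{lem}\label{lem:overlap}
Fix $L\ge1$. If $\eta$ is sufficiently small, then
\[
W_2+|\E m_N-\kappa_1|\le C(N^{-1}+\eta^L).
\]
\end{lem}

\begin{proof}
Write $\nu=\E\la\cdot\ra$ and $s_l=\sigma_N^l$. For $t\in[0,1]$, define $\nu_t$ in the same way after replacing the terms of $H_N$ that contain $\sigma_N$ by
\[
\sigma_N\Bigl(\beta\sqrt{t/N}\sum_{u<N}g_u\sigma_u+\beta\sqrt{(1-t)q}\,z+h\Bigr),
\]
where the $g_u$ and $z$ are independent standard Gaussians. For a function $F$ of at most two replicas with $|F|\le C$, Lindeberg replacement in the last row gives $\nu(F)=\nu_1(F)+O(1/N)$. For a function of $n$ replicas, Gaussian integration by parts gives
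\begin{align*}
\frac1{\beta^2}\frac d{dt}\nu_t(F)={}&\sum_{l<l'\le n}\nu_t(Fs_ls_{l'}Q_{ll'})-n\sum_{l\le n}\nu_t(Fs_ls_{n+1}Q_{l,n+1})\\
&+\frac{n(n+1)}2\nu_t(Fs_{n+1}s_{n+2}Q_{n+1,n+2}).
\end{align*}
This is the formula of~\cite[Section 1.6]{Tal}; it uses nothing about the other couplings. By Gronwall's inequality, $\nu_t(F)\le C\nu_0(F)$ for $F\ge0$.

Let $F=f(s_1,s_2)Q_{12}^r$ with $f$ bounded. By H\"older's inequality, the first and second derivatives of $\nu_t(F)$ are $O(W_{r+1})$ and $O(W_{r+2})$. Writing $\nu_0'$ for the derivative at $t=0$, we obtain
\begin{align}
\nu(F)&=\nu_0(F)+O(W_{r+1}+N^{-1}),\label{eq:T1}\\
\nu(F)&=\nu_0(F)+\nu_0'(F)+O(W_{r+2}+N^{-1}).\label{eq:T2}
\end{align}
Under $\nu_0$, the last spins are independent of the others. Moreover $\nu_0(s_1)=\kappa_1$, $\nu_0(s_1s_2)=q$ and $0\le\nu_0(s_1s_2s_3s_4)\le q$.

For $r\in\{0,1\}$ take $F_r=(s_1s_2-q)Q_{12}^r$, so that $\nu_0(F_r)=0$. Exchangeability of the vertices gives $\nu(Q_{12}^{r+1})=\nu(F_r)+O(1/N)$. Apply~\eqref{eq:T1} to the left side and~\eqref{eq:T2} to the right side:
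\begin{equation}\label{eq:self}
\nu_0(Q_{12}^{r+1})=\nu_0'(F_r)+O(W_{r+2}+N^{-1}).
\end{equation}
The coefficient $\nu_0((s_1s_2-q)s_ls_{l'})$ equals $1-q^2$ for $(l,l')=(1,2)$, and is $O(q)$ for every other pair. Consequently
\[
|\nu_0'(F_1)|\le(\beta^2+Cq)W_2,\qquad |\nu_0'(F_0)|\le(\beta^2+Cq)|\nu_0(Q_{12})| .
\]
For small $\eta$, the case $r=1$ of~\eqref{eq:self} and~\eqref{eq:W3} give $W_2\le C(N^{-1}+\eta^L)$. The case $r=0$ then gives the same bound for $|\nu_0(Q_{12})|$. Finally, apply~\eqref{eq:T2} to $F=s_1$, for which $|\nu_0'(F)|\le C|\nu_0(Q_{12})|$.
\end{proof}

\section{Proof of the Tree Expansion}\label{sec:exp}

For $|S|=s$ and $i\notin S$, define
\[
e_s=\|m_S-M_S\|_2,\qquad e_s'=\|m_S^{(i)}-M_S^{(i)}\|_2 .
\]
These do not depend on the choice of $S$ and $i$, and $e_0=e_0'=0$.

\subsection{Reduction to Two Roots}

\begin{prop}\label{prop:reduce}
For all $h\ge0$,
\[
\var\bigl(\log Z_N(h)-\log Z_N(0)-\cT\bigr)\le C(\eta^\delta+Ne_2^2).
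\]
Also $\var\log Z_N(0)\le C$.
\end{prop}

\begin{proof}
Let $\Phi=\log Z_N(h)-\log Z_N(0)-\cT$. Fix an edge $e=\{i,j\}$, and use a tilde for quantities computed with $J_e=0$. Let $c_h=\la\sigma_i\sigma_j\ra$ in field $h$. Then
\[
Z_N(h)=\tilde Z_N(h)\cosh K_e\,(1+\omega_e\tilde c_h),\qquad \tilde c_h=c_h-\omega_e+\omega_ec_h\tilde c_h .
\]
Lemma~\ref{lem:multi} and the second identity give $\|\tilde c_h\|_2\le C\eta^{1/2}$ and $\|\tilde c_0\|_2\le CN^{-1/2}$. Removing $e$ from a tree that contains it leaves a forest rooted at $\{i,j\}$. Therefore
\[
\Phi-\tilde\Phi=\log(1+\omega_e\tilde c_h)-\log(1+\omega_e\tilde c_0)-\omega_eM_{\{i,j\}}.
\]
For $|c|\le1$, the power series of the logarithm gives
\[
|\log(1+\omega_ec)-\omega_ec|\le c^2\bigl(|K_e|-|\omega_e|+\log\cosh K_e\bigr)\le c^2K_e^2 .
\]
Since $\tilde c_h$, $\tilde c_0$ and $M_{\{i,j\}}$ are independent of $J_e$, it follows that
\begin{align*}
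\|\Phi-\tilde\Phi\|_2&\le N^{-1/2}\|\tilde c_h-\tilde c_0-M_{\{i,j\}}\|_2+C\eta^{1/2}/N\\
&\le N^{-1/2}\|c_h-c_0-M_{\{i,j\}}\|_2+C\eta^{1/2}/N .
\end{align*}
Now $c_h=m_im_j+(1-m_i^2)I_h(i,\sigma_j)$ and $c_0=I_0(i,\sigma_j)$. By Lemmas~\ref{lem:infl} and~\ref{lem:compare}, together with~\eqref{eq:holder} and~\eqref{eq:apriori}, we have $\|c_h-c_0-m_im_j\|_2\le CN^{-1/2}\eta^{\delta/2}$. Thus $\|\Phi-\tilde\Phi\|_2\le N^{-1/2}e_2+C\eta^{\delta/2}/N$, and the Efron--Stein inequality gives the first claim. The same estimates give $\|\log Z_N(0)-\log\tilde Z_N(0)\|_2\le C/N$, which proves the second.
\end{proof}

\subsection{The Recursion for the Errors}
Fix $i$, and let $\E_i$ denote expectation over the couplings at $i$. The variables
\[
y_u=m_u^{(i)},\qquad \bar y=\frac1N\sum_{u\ne i}y_u^2
\]
are independent of those couplings. For $A\subseteq[N]\setminus i$, $r\ge1$ and $n\ge0$, put $X_A=\sum_{u\in A}\omega_{iu}y_u$ and
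\[
G^A_{r,n}=\phi^{(r)}(h+X_A)-\sum_{D\subseteq A,\ |D|<n}\kappa_{r+|D|}\,\omega_{iD}\,m_D^{(i)} .
\]
We also set
\[
\chi_n=\sum_{d\ge n}\kappa_{d+1}^2\frac{(\beta^2q)^d}{d!},\qquad \zeta_1=N^{-1/2},\qquad \zeta_s=N^{-1/2}\eta^{\delta/2}\quad(s\ge2).
\]
By~\eqref{eq:pars}, $\chi_n\le q^nb_{n+1}$.

\begin{lem}\label{lem:rec}
Fix $s,n\ge1$, and let $h\ge0$ and $N>s+n$. Then $e_s'\le e_s+C\zeta_s$. If $|S|=s$, $i\in S$ and $A=[N]\setminus S$, then
\begin{equation}\label{eq:rec}
e_s\le\Bigl(\sum_{d<n}\kappa_{d+1}^2\frac{\beta^{2d}}{d!}(e'_{s-1+d})^2\Bigr)^{1/2}+\|G^A_{1,n}\|_2+\sqrt{\chi_n}+C\zeta_s .
\end{equation}
\end{lem}

\begin{proof}
If $i\notin S$, then $M_S^{(i)}=\E_iM_S$. Since $\E_i$ is a contraction on $L^2$, we get $e_s'\le e_s+\|m_S-m_S^{(i)}\|_2$. Telescope the last difference and apply Lemma~\ref{lem:cav}. When $s\ge2$, each term has another magnetization as a factor, which gains $\eta^{\delta/2}$ by~\eqref{eq:holder} and~\eqref{eq:apriori}. This proves the first claim.

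Now let $i\in S$, $S'=S\setminus i$ and $X=X_{[N]\setminus i}$. We have the identity
\begin{align*}
m_S-\sum_{D\subseteq A,\ |D|<n}\kappa_{1+|D|}\,\omega_{iD}\,m^{(i)}_{S'\cup D}
={}&m_i\bigl(m_{S'}-m_{S'}^{(i)}\bigr)+m_{S'}^{(i)}\bigl(m_i-\tanh(h+X)\bigr)\\
&+m_{S'}^{(i)}\bigl(\tanh(h+X)-\tanh(h+X_A)\bigr)+m_{S'}^{(i)}G^A_{1,n}.
\end{align*}
The first two terms on the right have $L^2$ norm at most $C\zeta_s$, again by Lemma~\ref{lem:cav} and~\eqref{eq:holder}. The third has norm at most $\|X_{S'}\|_2\le CN^{-1/2}\eta^{1/2}$.

Subtract~\eqref{eq:Mrec}. By Lemma~\ref{lem:forest}, its terms with $|D|\ge n$ have total squared norm at most $\chi_n$. The remaining differences $\kappa_{1+|D|}\omega_{iD}(m^{(i)}_{S'\cup D}-M^{(i)}_{S'\cup D})$ are orthogonal. This gives~\eqref{eq:rec}.
\end{proof}

It remains to estimate $G^A_{1,n}$. Let $A$ omit a bounded number of vertices. Then $\E_iX_A^2=\beta^2\bar y+O(1/N)$. Also $\frac d{dv}\E f(h+\sqrt v\,z)=\frac12\E f''(h+\sqrt v\,z)$. Lindeberg replacement therefore gives
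\begin{equation}\label{eq:meanG}
\bigl|\E_i\phi^{(r)}(h+X_A)-\kappa_r\bigr|\le|\bar y-q|\,\sup_x\bigl|\E\phi^{(r+2)}(h+xz)\bigr|+C/N .
\end{equation}
The supremum is bounded, and for $r=1$ it is $O(h)$ by~\eqref{eq:odd}.

\begin{lem}\label{lem:G}
Fix $L\ge1$, and let $A$ omit a bounded number of vertices. If $\eta$ is sufficiently small, then $\|G^A_{1,2L}\|_2^2\le C(N^{-1}\eta^{1/4}+\eta^L)$.
\end{lem}

\begin{proof}
For $u\in A$ and $n\ge1$, Taylor's formula gives
\[
G^A_{r,n}-G^{A\setminus u}_{r,n}=\omega_{iu}y_u\,G^{A\setminus u}_{r+1,n-1}+O(\omega_{iu}^2y_u^2).
\]
By the Efron--Stein inequality for the couplings at $i$,
\begin{equation}\label{eq:Grec}
\E_i(G^A_{r,n})^2\le(\E_iG^A_{r,n})^2+2\bar y\max_{u\in A}\E_i\bigl(G^{A\setminus u}_{r+1,n-1}\bigr)^2+C\bar y/N .
\end{equation}
Here $|\E_iG^A_{r,n}|$ is the left side of~\eqref{eq:meanG}. Put $\Delta=(\bar y-q)^2+N^{-1}$. Since $G^A_{r,0}$ is bounded and $\bar y\le1$, induction on $n$ gives $\E_i(G^A_{r,n})^2\le C(\Delta+\bar y^n)$. Insert this into~\eqref{eq:Grec} with $r=1$, and use the extra factor $h$ in~\eqref{eq:meanG}. We obtain
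\[
\E_i(G^A_{1,2L})^2\le C\bigl((\eta+\bar y)\Delta+\bar y^{2L}\bigr).
\]
The variable $\bar y$ is the Gibbs average of the overlap in the model without $i$. By Jensen's inequality and~\eqref{eq:apriori}, $\E|\bar y-q|^r\le W_r$ and $\E\bar y^{2L}\le C\eta^L$. Using $\bar y\le C\eta+|\bar y-q|$, we find
\[
\|G^A_{1,2L}\|_2^2\le C\bigl(\eta W_2+\eta/N+W_3+W_1/N+\eta^L\bigr).
\]
Now use $W_1\le C\eta^{1/2}$, inequality~\eqref{eq:W3} and Lemma~\ref{lem:overlap}.
\end{proof}

\begin{prop}\label{prop:e2}
Fix $L\ge1$. If $\eta$ is sufficiently small, then $e_2^2\le C(N^{-1}\eta^\delta+\eta^L)$.
\end{prop}

\begin{proof}
Put $n=2L$ and $\epsilon_s=\zeta_s+\eta^{L/2}$. For $n<t\le2n$, Lemma~\ref{lem:forest} and~\eqref{eq:apriori} give $e_t\le C\eta^{L/2}$. In~\eqref{eq:rec}, bound the square root of the sum by the sum of the square roots. Use $\kappa_1\le h$, $\kappa_2\le1$, $e_t'\le e_t+C\zeta_t$, and $h\zeta_{s-1}\le\zeta_s$ for $s\ge2$. Together with Lemma~\ref{lem:G} and $\delta\le1/4$, this yields
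\begin{equation}\label{eq:system}
(1-\beta)e_s\le he_{s-1}+C\sum_{t=s+1}^ne_t+C\epsilon_s,\qquad1\le s\le n .
\end{equation}
We claim that $e_s\le C(he_{s-1}+\epsilon_s)$ for these $s$. For $s=n$ this is~\eqref{eq:system}. If it holds for all larger indices, then $e_t\le C(he_s+\epsilon_s)$ for $s<t\le n$. So~\eqref{eq:system} gives $(1-\beta-Ch)e_s\le he_{s-1}+C\epsilon_s$, which proves the claim for small $h$.

Since $e_0=0$, we get $e_1\le C\epsilon_1$, and then $e_2\le C(h\epsilon_1+\epsilon_2)\le C\epsilon_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
Propositions~\ref{prop:reduce} and~\ref{prop:e2} give
\[
\var\mathcal R_N\le C(\eta^\delta+N\eta^L)
\]
for every fixed $L$ and all small $\eta$.

For the mean, note that $q$ is differentiable in $h>0$ by the implicit function theorem. The expression defining $\RS(h)$ is stationary in $q$, so $\RS'(h)=\kappa_1$. On the other hand, $\frac d{dh}\E\log Z_N(h)=N\E m_N$, and $\E\cT=0$. Integrating Lemma~\ref{lem:overlap} over fields in $[0,h]$ gives
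\[
|\E\mathcal R_N|\le Ch(1+N\eta^L).
\]
Under Assumption~\ref{ass:h}, we can choose $L$ so that $N\eta^L\le\eta$ for large $N$. The theorem follows.\qed

\section{The Transitions and the Lower Bound}\label{sec:lower}

Throughout this section Assumption~\ref{ass:h} holds. By Theorem~\ref{thm:exp} and Proposition~\ref{prop:trees}(b),
\begin{equation}\label{eq:resid}
\log Z_N(h)=\cA_k+\cT_k+\mathcal E_k,\qquad \E\mathcal E_k^2\le C(Nh^{4k+4}+\eta^\delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
If $\alpha>1/(4k)$, then both $\cT_k$ and $\mathcal E_k$ tend to zero in $L^2$. If $\alpha\le1/(4k)$, then $Nh^{4k}$ is bounded away from zero, so $\E\mathcal E_k^2=o(Nh^{4k})$. Now apply Proposition~\ref{prop:trees}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_N^2=\cV_kNh^{4k}$, so that $\|\mathcal E_k\|_2=o(v_N)$. Taking $Y=\cA_k$ gives the upper bound on the infimum.

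Let $Y\in\cC_k$ be arbitrary, and put $f=\cT_k+\cA_k-Y$. Then $\log Z_N(h)-Y=f+\mathcal E_k$. Let $\tau$ be uniform on $\{-1,1\}^N$ and independent of the disorder, so that $J^\tau$ has the law of the original disorder. As a multilinear polynomial in $\tau$, the function $f(J^\tau)$ has degree at most $2k$, and its part of degree $2k$ is $\cT_k(J^\tau)$. Hence
\begin{equation}\label{eq:top}
\E_\tau f(J^\tau)^2\ge U:=\E_\tau\cT_k(J^\tau)^2 .
\end{equation}
Taking expectations gives $\E f^2\ge\E\cT_k^2=(1+o(1))v_N^2$. This proves the first claim.

For the second, Chebyshev's inequality in $\tau$ gives
\[
\pr(|\cT_k|\ge v_N)\le\pr(U\ge v_N^2/4)+1/4 .
\]
The left side tends to $\pr(|z|\ge1)>5/16$. So $\pr(U\ge v_N^2/4)\ge1/16$ for large $N$. Bonami's lemma~\cite[Chapter 9]{OD} states that $\E_\tau g^4\le9^d(\E_\tau g^2)^2$ for every polynomial $g$ of degree at most $d$. By the Paley--Zygmund inequality and~\eqref{eq:top},
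\[
\pr_\tau\bigl(f(J^\tau)^2\ge U/4\bigr)\ge\tfrac9{16}\,9^{-2k}.
\]
Therefore $\pr(|f|\ge v_N/4)\ge\frac9{256}9^{-2k}\ge9^{-2k-2}$ for large $N$, uniformly in $Y$. Since $\mathcal E_k/v_N\to0$ in probability, the second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paths}]
For $\alpha\le1/8$, apply Theorem~\ref{thm:lower} with $k=2$. For the converse, recall that $\kappa_2=1-q$, and note that $\kappa_1=h+O(h^3)$ by~\eqref{eq:odd}. So a path $P$ with $n$ edges has $|\kappa(P)-\hat h^2|\le Cnh^4$. By orthogonality,
\[
\Bigl\|\cT_1-\hat h^2\sum_P\omega(P)\Bigr\|_2^2\le CNh^8\sum_{n\ge1}n^2\beta^{2n}.
\]
This tends to zero for $\alpha>1/8$, and Theorem~\ref{thm:trans}(a) with $k=2$ applies.
\end{proof}

We also justify the tightness used in Remark~\ref{rem:clt}. For Gaussian disorder, $\log Z_N(0)-N\RS(0)$ converges in distribution~\cite{ALR}. Its variance is bounded by Proposition~\ref{prop:reduce}, so its mean is bounded too. For general disorder the variance bound still holds, and Lindeberg replacement of all couplings changes the mean by $O(1)$.

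\section{Extension to a Fixed External Field}\label{sec:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $h>0$, so that $q>0$. By Proposition~\ref{prop:reduce}, the first claim follows once we show that $e_2\to0$.

\emph{Step 1: the overlap.} Let $\bar q=N^{-1}\sum_um_u^2$. Lemma~\ref{lem:cav} gives $\|\bar q-\bar y\|_2\to0$. Lindeberg replacement gives $\E_i\tanh^2(h+X_A)=\psi(\bar y)+O(1/N)$ whenever $A$ omits a bounded number of vertices. By exchangeability and Lemma~\ref{lem:cav},
\[
\E(\bar q-q)^2=\E(m_i^2-q)(\bar q-q)=\E(\psi(\bar y)-q)(\bar y-q)+o(1)\le\beta^2\E(\bar q-q)^2+o(1).
\]
So $\bar q$ and $\bar y$ converge to $q$ in $L^2$. In particular, $\limsup_N\E m_S^2\le\lim_N\E\bar q^{|S|}=q^{|S|}$.

\emph{Step 2: the remainder $G^A_{1,n}$.} For a centered variable $x$ and a constant $u$, we have $\E xf(u+x)=\E x^2\int_0^1f'(u+tx)\,dt$. Apply this once for each index in a set $D\subseteq A$ of size $d$. Using $\E|\omega_e|^3\le CaN^{-1/2}$ and~\eqref{eq:meanG}, we obtain
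\[
\E_i\bigl[\tanh(h+X_A)\,\omega_{iD}m_D^{(i)}\bigr]=\bigl(\kappa_{d+1}+O(|\bar y-q|+N^{-1/2})\bigr)\prod_{u\in D}ay_u^2 .
\]
Moreover $\sum_{|D|=d}\prod_{u\in D}ay_u^2=(\beta^2\bar y)^d/d!+O(1/N)$. Expanding the square and using Step 1 gives
\[
\lim_{N\to\infty}\|G^A_{1,n}\|_2^2=q-\sum_{d<n}\kappa_{d+1}^2\frac{(\beta^2q)^d}{d!}=\chi_n .
\]

\emph{Step 3: the limiting recursion.} Let $g(s)=q^{-s}\limsup_Ne_s^2$. Then $g(0)=0$, and $0\le g\le4$ by Step 1 and Lemma~\ref{lem:forest}. In Lemma~\ref{lem:rec}, let $N\to\infty$ and then $n\to\infty$. Since $\chi_n\to0$, we get
\[
g(s)\le\sum_{d\ge0}\pi_d\,g(s-1+d)\quad(s\ge1),\qquad \pi_d=\kappa_{d+1}^2\frac{\beta^{2d}q^{d-1}}{d!}.
\]
By~\eqref{eq:pars}, $(\pi_d)$ is a probability distribution with mean $\beta^2b_2<1$. The random walk that jumps by $d-1$ with probability $\pi_d$ therefore hits zero almost surely. Along this walk, stopped at zero, $g$ is a bounded submartingale. Hence $g\equiv0$, and $e_2\to0$.

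\emph{Step 4: the lower bound.} The argument for~\eqref{eq:top} gives $\E(\cT-Y)^2\ge\sum_{j\ge k}\E\cT_j^2$ for every $Y\in\cC_k$. We have $\kappa_1>0$ by~\eqref{eq:odd}. Since $\tanh(h+\beta\sqrt q\,z)$ is not a polynomial in $z$, there is some $d\ge2k$ with $\kappa_d\ne0$. The stars with $d$ leaves contribute
\[
N\binom{N-1}da^d\kappa_d^2\kappa_1^{2d}
\]
to $\sum_{j\ge k}\E\cT_j^2$, which is of order $N$. As $\cC_k$ contains the constants, the second claim follows from the first.
\end{proof}

\section{Further Questions}\label{sec:open}

\subsection{Other models}
We have treated only the SK model. Dey and Wu also consider its multi-species and diluted versions, and we expect the same thresholds there. In the diluted model the weight of a tree should no longer be multilinear in its edges, so Lemma~\ref{lem:G} would need a replacement.

\subsection{Near the critical temperature}
Each $\cV_k$ diverges as $\beta\uparrow1$, and our estimates are not uniform in this limit. How do the thresholds move when $\beta=\beta_N\to1$?

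\subsection{Fixed field}
Is the variance in Theorem~\ref{thm:fixed} bounded in $N$? The drift condition $\beta^2b_2<1$ in Step 3 is the strict de Almeida--Thouless condition, so one may also ask whether that theorem holds throughout the corresponding region.

\end{document}
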